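# Efficiency of the Sieve Likelihood Estimator for Left-Truncated and Right-Censored Data: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed entry and incomplete follow-up make the event times in a cohort both left-truncated and right-censored. Matthews and Nan fit a linear model to such data by a spline likelihood, and state that the estimated coefficients are asymptotically normal and semiparametrically efficient. Their argument rests on general theorems for sieve M-estimators. We give a short direct proof whose only concentration tool is Bernstein's inequality on a finite grid. The proof drops several of their conditions and needs no lower bound on the probability of being at risk. An example shows that an identifiability condition, absent from the original statement, has to be added.

**Keywords:** accelerated failure time model, B-spline, bundled parameters, identifiability, semiparametric efficiency

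## 1 Introduction

A participant in a cohort study is usually followed only from enrollment until the event or the last visit. Those whose event precedes enrollment never appear in the data, which is left-truncation. Those whose event follows the last visit contribute only a lower bound on the event time, which is right-censoring.

Let $Y^*$, $T$ and $C$ be the event, truncation and censoring times after a known increasing transformation. We consider the model

$$Y^*=X^\top\beta_0+e_0, \tag{1}$$

where $\beta_0\in\mathbb R^d$, and $e_0$ is independent of $(C,T,X)$ and has an unknown hazard function $\lambda_0=\exp(g_0)$. Put $Y=\min(Y^*,C)$ and $\Delta=1(Y^*\le C)$. We observe $n$ independent draws from $P$, the law of $(Y,\Delta,X,T)$ given $Y>T$, where ${\rm pr}(Y>T)>0$. The empirical measure is $P_n$.

Rank methods for this problem were developed by Bhattacharya et al. (1983) and Lai and Ying (1991), and the efficient score was found by Lai and Ying (1992). For right-censored data, Ding and Nan (2011) maximized the likelihood with a spline in place of $g_0$. They obtained a rate of convergence from the entropy theorem of Shen and Wong (1994). They then derived normality from a general theorem for bundled parameters, whose six conditions involve stochastic equicontinuity and second-order functional derivatives. Zhao et al. (2017) and Tang et al. (2020) carried this approach to wider models. Matthews and Nan (2025), hereafter MN, extended the estimator to left-truncated data. Their main result, Theorem 2, asserts efficiency, and they refer to the arguments of Ding and Nan for the details.

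Lee et al. (2025) avoid empirical process theory in the Cox and partially linear models by using contiguity. This requires a sieve that approximates the truth to order $n^{-1/2}$, which the knot numbers of MN do not guarantee.

We prove the efficiency theorem directly from the first-order conditions of the maximization. We use no general rate theorem, M-theorem, bracketing bound or Donsker property, and we never compute the Hessian of the likelihood. The outside inputs are Bernstein's inequality, the central limit theorem, two martingale identities and three textbook facts about B-splines. The proof also deals with a difficulty created by truncation: the probability of being at risk tends to zero at the earliest entry times.

Several ingredients are borrowed. Comparing the likelihood at the estimator and at an approximation of the truth, and taking a union bound over a grid, are standard (van de Geer, 2000). Norms weighted by the risk set are familiar in spline hazard regression (Huang et al., 2000). Evaluating the score along a sieve approximation of the least favorable direction follows Shen (1997), Huang (1999) and Ding and Nan (2011).

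## 2 Sieve Likelihood Approach

With $\epsilon_\beta=Y-X^\top\beta$ and $\tau_\beta=T-X^\top\beta$, the log-likelihood of MN is

$$\sum_{i=1}^n\Big\{\Delta_i\, g(\epsilon_{\beta,i})-\int_{\tau_{\beta,i}}^{\epsilon_{\beta,i}}e^{g(t)}dt\Big\}. \tag{2}$$

They leave the range of integration and some features of the sieve implicit, so we first say how we read them.

**The range.** The smoothness condition, the splines and the norm of MN all refer to a bounded interval $[a,b]$. Accordingly, in both the likelihood and the efficient score, we count events and time at risk while the true residual lies in $[a,b]$.

Write $\tau_0,\epsilon_0$ for the residuals at $\beta_0$, and $\tau,\epsilon$ for the points of $[a,b]$ nearest to them. Define

$$R(s)=1(\tau<s<\epsilon),\qquad N(s)=\Delta 1\{a<\epsilon_0\le \min(s,b)\},\qquad dA(s)=R(s)\lambda_0(s)ds,$$

and $M=N-A$. Throughout, $u=\beta-\beta_0$ and $g^u(s,x)=g(s-x^\top u)$, and a dot denotes differentiation in $s$. The log-likelihood is

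$$\ell_n(\beta,g)=nP_n\Big\{\int g^u\,dN-\int R\,e^{g^u}ds\Big\}. \tag{3}$$

Any bounded interval $[a,b]$ is allowed. If it contains $\tau_0$ and $\epsilon_0$ almost surely, then (3) is exactly (2). If residuals can exceed $b$, as in Condition (A.3) of MN, then (3) is (2) with follow-up restricted to $[a,b]$. In that case the restriction is a theoretical device, since it refers to $\beta_0$. One proof covers both cases.

**The sieve.** Let $\mathcal B$ be the parameter set for $\beta$ and $\mathcal X$ the range of $X$. Fix a compact interval $J$ containing $s-x^\top u$ for all $s\in[a,b]$, $x\in\mathcal X$ and $\beta\in\mathcal B$. Place $K\asymp n^\nu$ simple knots in $J$, with all gaps of exact order $1/K$. Let $B_1,\dots,B_{K+\kappa}$ be the B-splines of a fixed order $\kappa\ge p$, where $p\ge 3$ is the smoothness in (C.4) below.

Following Ding and Nan (2011, Section 3), we bound the coefficients by a slowly growing sequence:

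$$\mathcal G_n=\Big\{\sum_j\gamma_jB_j:\ \max_j|\gamma_j|\le c_n\Big\},\qquad c_n\to\infty,\quad c_n=o(\log n).$$

The estimator $\hat\theta_n=(\hat\beta_n,\hat g_n)$ is any measurable maximizer of (3) over the compact set $\Theta_n=\mathcal B\times\mathcal G_n$.

## 3 Asymptotic Results

Let $\mu(s)=E\{X\mid R(s)=1\}$, where a mean given a null event is taken to be zero. The efficient score of Lai and Ying (1992) and its variance are

$$l^*=-\int w^*\,dM,\qquad w^*(s,x)=\{x-\mu(s)\}\dot g_0(s),\qquad I(\beta_0)=P(l^{*\otimes2}).$$

For $\theta=(\beta,g)$ and a function $w(s,x)$, put

$$h_\theta=g^u-g_0,\qquad \|w\|^2=P\int|w(s,X)|^2dA(s).$$

Thus $h_\theta$ is the error in the fitted log hazard. We assume the following.

(C.1) $\mathcal B$ is compact, and $\beta_0$ is an interior point of it.

(C.2) $\mathcal X$ is bounded.

(C.3) The conditional density of $T$ given $X$ is uniformly bounded. So is that of $C$ given $(T,X)$, on the range of $Y$.

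(C.4) On $[a,b]$, the function $g_0$ has $k$ derivatives, the last being Hölder continuous with exponent $m\in(0,1]$, where $p=k+m\ge3$.

(C.5) $I(\beta_0)$ is nonsingular.

(C.6) If $\beta\in\mathcal B$ and a measurable function $g$ satisfy $\|g^u-g_0\|=0$, then $\beta=\beta_0$.

Conditions (C.1)–(C.5) are among the hypotheses of Theorem 2 of MN. We do not use their (A.2)(b), (A.3), (A.4) or (A.7), or the derivative bounds in their (A.5). Condition (C.6) says that $\beta_0$ is identifiable. MN do not list it, but Section 4 shows that their statement is false without some such condition.

Let $\delta_n=K^{-p}+(K/n)^{1/2}$, which is of order $n^{-\min\{p\nu,(1-\nu)/2\}}$. We write $U\lesssim V$ if $U\le L_nV$ for a nonrandom sequence $L_n=n^{o(1)}$ that does not depend on $\theta$.

**Theorem 1.** *Suppose that (C.1)–(C.6) hold and $0<\nu<1/6$. With probability tending to one,*

$$|\hat\beta_n-\beta_0|+\|h_{\hat\theta_n}\|\lesssim\delta_n .$$

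The factor $n^{o(1)}$ is what lets a finite grid replace chaining. It does no harm in the next theorem, because the restrictions on $\nu$ are strict inequalities.

**Theorem 2.** *Suppose that (C.1)–(C.6) hold and $1/\{2(1+p)\}<\nu<1/6$. Then*

$$n^{1/2}(\hat\beta_n-\beta_0)=n^{-1/2}I^{-1}(\beta_0)\sum_{i=1}^n l^*(Y_i,\Delta_i,X_i,T_i)+o_p(1)\to N\{0,I^{-1}(\beta_0)\}$$

*in distribution.*

Since $p\ge3$, this includes the whole range $1/\{2(1+p)\}<\nu<1/(2p)$ of MN.

**Remark 1.** Condition (C.6) serves only to exclude values of $\beta$ outside a fixed neighborhood of $\beta_0$. The proofs of both theorems remain valid if it is replaced by consistency of $\hat\beta_n$, which the conclusion of Theorem 2 implies. So they cover every case in which that conclusion is true.

**Remark 2.** If $X$ has a density, (C.6) follows from the other conditions. Suppose that $\|g^u-g_0\|=0$ with $u\ne0$. For almost every $t$, we have $g_0(t+X^\top u)=g(t)$ almost surely on $\{R(t+X^\top u)=1\}$. A level set of $g_0$ contains only countably many points where $\dot g_0\ne0$, and $X^\top u$ has no atoms. Hence $(R\dot g_0)(t+X^\top u)=0$ almost surely. Integrating over $t$ gives $\|\dot g_0\|=0$, which contradicts (C.5).

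The proof of Theorem 2 has two steps. First, the first-order conditions show that the fitted score in the fixed direction $w^*$ is $o_p(n^{-1/2})$. Second, $w^*$ is orthogonal to every function of $s$ alone, so the error $\hat g_n-g_0$ drops out of this score to first order. What remains is $I(\beta_0)(\hat\beta_n-\beta_0)-P_nl^*$. Complete proofs are in the Appendix.

## 4 An Example on Identifiability

Take $X\in\{0,1\}$ and $\mathcal B=[-1,2]$. Let $\lambda_0$ be smooth and positive, equal to $e^s$ for $s\le-1$ and to $2+\sin(2\pi s)$ for $s\ge0$. Set

$$T=2X+U_1,\qquad C=8-3X+U_2,$$

where $U_1,U_2,X,e_0$ are independent and $U_1,U_2$ have a smooth density supported on $[0,1]$. In Model I, $\beta_0=0$ and the odds of $X=1$ are $1$. In Model II, $\beta_0=1$ and the odds are $e^{-2}$.

Let $\bar F_0$ and $f_0$ be the survival function and density of $e_0$. Given $(C,T,X)$, the probability of being sampled is

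$$\bar F_0(T-X\beta_0)=e^{2X\beta_0}\bar F_0(T).$$

The factor $e^{2X\beta_0}$ cancels the change in odds, so the sampled $(C,T,X)$ has the same law in both models. Given these variables, a sampled $Y^*$ has hazard $2+\sin(2\pi y)$ for $y>T$ in both models. The observed data therefore have the same law, and no estimator is consistent in both.

Yet both models satisfy all the hypotheses of MN with $b=4$. Their (A.1)–(A.6) follow directly from the construction. For binary $X$, their (A.7) asks that ${\rm pr}(X=1\mid\epsilon_0)$ be bounded away from one. This holds both before and after truncation. Indeed, on the support of $\epsilon_0$ given $X=1$, its density is at most a multiple of $f_0$, and its density given $X=0$ is a positive multiple of $f_0$. Finally, $I(\beta_0)>0$ because both groups are at risk on $(3,4)$, where $\dot g_0\ne0$ almost everywhere.

## 5 Discussion

The spline sieve has finite dimension at each sample size, and the efficiency theorem leaves a polynomial margin in every remainder. These two facts make the general theory of sieve M-estimation unnecessary here. Condition (C.3) enters only through the bounded density described at the start of Appendix A. That property also holds when $T=-\infty$ or $C=\infty$, so censoring alone and truncation alone are covered as well.

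Our Theorem 1 is a tool for Theorem 2. It differs from the rate theorem of MN, which has no factor $n^{o(1)}$ and uses a norm that is not weighted by the risk set. We neither use nor reprove that theorem or their theorem on variance estimation.

## Appendix A: Four Lemmas

Throughout, $n$ is large, and $L$ is a constant, independent of $n$ and $\theta$, that may change from line to line. Note that $\log n\lesssim1$ and $e^{Lc_n}\lesssim1$, and that $\lambda_0$ is bounded above and away from zero on $[a,b]$.

**Entry and exit times.** Let $\sigma$ be Lebesgue measure on $[a,b]$ plus unit masses at $a$ and $b$. Under $P$, the pair $(\tau,\epsilon)$ has a bounded density $f$ with respect to $\sigma\times\sigma$. To see this, work first before truncation. By (C.3), $\tau_0$ has a bounded density given $X$. Given $(T,X)$, the density of $\epsilon_0=\min(e_0,C-X^\top\beta_0)$ on $(a,b)$ is at most the sum of two bounded densities. The atoms at $a$ and $b$ have mass at most one. Conditioning on $Y>T$ multiplies the resulting bound by at most $1/{\rm pr}(Y>T)$.

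**Martingale identities.** Given $(C,T,X)$ and $Y>T$, the error $e_0$ has hazard $\lambda_0$ on $(\tau_0,\infty)$. Hence $M$ is a martingale with predictable variation $A$ (Andersen et al., 1993, Chapters II–III). For bounded $w(s,X)$, this gives

$$P\int w\,dN=P\int w\,dA,\qquad P\Big(\int w\,dM\Big)^{\otimes2}=P\int w^{\otimes2}dA. \tag{4}$$

Since $N$ jumps at most once and $A$ is bounded, the first identity and the Cauchy–Schwarz inequality give

$$P\Big(\int v\,dN+\int w\,dA\Big)^2\le L(\|v\|^2+\|w\|^2). \tag{5}$$

**Splines.** We use the following facts (de Boor, 2001, Chapters IX–XII).

(S1) The $B_j$ are nonnegative and sum to one on $J$. Each is positive exactly on an interval of length at most $L/K$, and at most $\kappa$ are positive at any point.

(S2) If the coefficients of a spline $g$ are bounded by $c$, then $|g|\le c$, $|\dot g|\le LcK$, and $\dot g$ has Lipschitz constant $LcK^2$.

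(S3) There is a spline $g_n$ with coefficients bounded by $L$ such that $|g_n-g_0|\le LK^{-p}$ on $[a,b]$.

Fact (S3) is the Jackson estimate together with the stability of the B-spline basis, applied after continuing $g_0$ from $[a,b]$ to $J$ by its Taylor polynomials of degree $k$.

We identify $\theta\in\Theta_n$ with the vector $(\beta,\gamma)$.

**Lemma 1.** *Let $\psi_\theta$, $\theta\in\Theta_n$, be functions of one observation with $|\psi_\theta|\le F_n$, where $F_n\ge1$, and $|\psi_\theta-\psi_{\theta'}|\le n|\theta-\theta'|_\infty$. With probability tending to one,*

$$|(P_n-P)\psi_\theta|\lesssim\delta_n(P\psi_\theta^2)^{1/2}+F_n\delta_n^2\quad\text{for all }\theta\in\Theta_n .$$

*Proof.* For fixed $\theta$ and $z>0$, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives

$$|(P_n-P)\psi_\theta|\le(2zP\psi_\theta^2/n)^{1/2}+F_nz/n$$

with probability at least $1-2e^{-z}$. The set $\Theta_n$ has an $n^{-2}$-net of at most $\exp(LK\log n)$ points. Take $z=(L+1)K\log n$, so that $z/n\lesssim\delta_n^2$, and use the union bound over the net. Moving $\theta$ to the nearest point of the net changes $\psi_\theta$ by at most $1/n\le\delta_n^2$. ∎

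The next lemma eliminates $g$ by comparing two subjects who are at risk together, as rank methods do.

**Lemma 2.** *We have $|u|\le L\|h_\theta\|$ on $\Theta_n$. Without (C.6), this still holds for $\beta$ in a fixed neighborhood of $\beta_0$.*

*Proof.* For two independent observations, put $s_i=t+X_i^\top u$ and

$$Q(u)=E\int R_1(s_1)R_2(s_2)\{g_0(s_1)-g_0(s_2)\}^2dt .$$

Since $g_0(s_i)=g(t)-h_\theta(s_i,X_i)$, we have $Q(u)\le L\|h_\theta\|^2$. It suffices to bound $Q(u)/|u|^2$ away from zero.

If this fails, there are $u_j\ne0$ with $Q(u_j)/|u_j|^2\to0$, $u_j\to u$ and $u_j/|u_j|\to v$. We apply Fatou's lemma, using that each $R_i$ is the indicator of an open interval.

If $u=0$, we obtain

$$E\int R_1(t)R_2(t)\,\dot g_0(t)^2\{v^\top(X_1-X_2)\}^2dt=0 .$$

So for almost every $t$, the variable $\dot g_0(t)v^\top X$ is almost surely constant on $\{R(t)=1\}$. Then $v^\top I(\beta_0)v=\|v^\top w^*\|^2=0$, contrary to (C.5). This case alone proves the local assertion.

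If $u\ne0$, we obtain $Q(u)=0$. So for almost every $t$, the variable $g_0(t+X^\top u)$ is almost surely equal on $\{R(t+X^\top u)=1\}$ to its conditional mean there, say $g(t)$. Then $\|g^u-g_0\|=0$, contrary to (C.6). ∎

The third lemma is an inverse inequality. We prove it on each subject's own risk interval, so no lower bound on the risk probability is needed.

**Lemma 3.** *We have $\|\dot h_\theta\|\lesssim K^2\|h_\theta\|+K^{-1}$ on $\Theta_n$.*

*Proof.* Put $\eta=K^{-2}$, fix an observation, and write $h=h_\theta(\cdot,X)$. Suppose first that $\epsilon-\tau\ge3\eta$, and let $s\in(\tau+\eta,\epsilon-\eta)$.

Knots are more than $2\eta$ apart, so $g^u$ is a polynomial on one of the intervals $[s-\eta,s]$ and $[s,s+\eta]$. Call it $D$. Subtracting the tangent line of $g_0$ at $s$ gives a polynomial $q$ of degree less than $\kappa$, with $\dot q(s)=\dot h(s)$ and $|q-h|\le L\eta^2$ on $D$. By rescaling and the equivalence of norms on such polynomials, $\dot q(s)^2\le L\eta^{-3}\int_Dq^2$. Hence

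$$\dot h(s)^2\le L\eta^{-3}\int_{s-\eta}^{s+\eta}h^2+L\eta^2,\qquad\text{and so}\qquad \int_{\tau+\eta}^{\epsilon-\eta}\dot h^2\le L\eta^{-2}\int_\tau^\epsilon h^2+L\eta^2 .$$

A shift by $\eta$ moves each of the two remaining end pieces into $(\tau+\eta,\epsilon-\eta)$. By (S2), it changes $\dot h$ by at most $Lc_nK^2\eta=Lc_n$. Therefore

$$\int_\tau^\epsilon\dot h^2\le L\eta^{-2}\int_\tau^\epsilon h^2+Lc_n^2\eta .$$

The event $0<\epsilon-\tau<3\eta$ has probability at most $L\eta$, because $f$ is bounded. On that event, (S2) gives $\int_\tau^\epsilon\dot h^2\le Lc_n^2$. Taking expectations yields $\|\dot h_\theta\|^2\le LK^4\|h_\theta\|^2+Lc_n^2K^{-2}$. ∎

The last lemma approximates the least favorable direction $\mu\dot g_0$, which need not be smooth where few subjects are at risk.

**Lemma 4.** *There is a nonrandom vector $\phi$ of $d$ splines, with coefficients bounded by $L$, such that $\|\phi-\mu\dot g_0\|\lesssim K^{-1}$.*

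*Proof.* Put $\eta=K^{-2}$ and $r(s)=PR(s)$, and let $f_1,f_2$ be the densities of $\tau,\epsilon$ on $(a,b)$. We first show that

$$\int_a^b\frac{(f_1+f_2)^2}{r+\eta}\le L\log K. \tag{6}$$

Let $F(s,y)=\int_{t<s}f(t,y)\sigma(dt)$. Then $f_1(s)=\int_{y>s}f(s,y)\sigma(dy)$ and $r(s)=\int_{y>s}F(s,y)\sigma(dy)$. Since $f$ is bounded, the Cauchy–Schwarz inequality gives

$$\frac{f_1(s)^2}{r(s)+\eta}\le L\int\frac{f(s,y)}{F(s,y)+\eta}\,\sigma(dy).$$

The integrand is the derivative in $s$ of $\log\{F(s,y)+\eta\}$, so its integral over $s\in(a,b)$ is at most $\log(1+L/\eta)$. Reversing time gives the same bound for $f_2$, which proves (6).

Let $D_j=\{s\in(a,b):B_j(s)>0\}$, and let $E_j$ be the event that $(\tau,\epsilon)$ meets $D_j$. Put $\pi_j=P(E_j)$ and $\mu_j=E(X\mid E_j)$. For $s\in D_j$, the difference $1_{E_j}-R(s)$ is nonnegative, and it vanishes unless $\tau$ or $\epsilon$ lies in $D_j$. Thus $r(s)\le\pi_j$ and

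$$\pi_j|\mu_j-\mu(s)|=\big|P[\{1_{E_j}-R(s)\}\{X-\mu(s)\}]\big|\le L\int_{D_j}(f_1+f_2).$$

Since also $|\mu_j-\mu(s)|\le L$, it follows that

$$r(s)|\mu_j-\mu(s)|^2\le\frac{L}{\pi_j+\eta}\Big\{\int_{D_j}(f_1+f_2)+\eta\Big\}^2\le\frac LK\int_{D_j}\frac{(f_1+f_2)^2}{r+\eta}+L\eta .$$

Choose a point $t_j$ in each nonempty $D_j$, and set $\phi=\sum_j\mu_j\dot g_0(t_j)B_j$, summing over these $j$. By (S1), Jensen's inequality, the Lipschitz continuity of $\dot g_0$ and (6),

$$\|\phi-\mu\dot g_0\|^2\le LK^{-2}+L\sum_j\int_{D_j}r\,|\mu_j-\mu|^2\le LK^{-2}\log K .\qquad ∎$$

## Appendix B: Proofs of the Theorems

Statements about the sample are understood to hold with probability tending to one. Expectations under $P$ treat $\hat\theta_n$ as fixed. We apply Lemma 1 to finitely many families, coordinate by coordinate. By (S2) and the product rule, each family has Lipschitz constant $\lesssim K^3$ in $\theta$. Since $\nu<1/6$, the Lipschitz hypothesis of Lemma 1 always holds.

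### Proof of Theorem 1

Up to a term free of $\theta$, the function $\ell_n(\theta)/n$ equals $P_nm_\theta$, where

$$m_\theta=\int h_\theta\,dN-\int(e^{h_\theta}-1)\,dA .$$

By (4), $-Pm_\theta=P\int(e^{h_\theta}-1-h_\theta)\,dA$. Since $|h_\theta|\le c_n+L$, Taylor's theorem and (5) give

$$\|h_\theta\|^2\lesssim-Pm_\theta\lesssim\|h_\theta\|^2,\qquad Pm_\theta^2\lesssim\|h_\theta\|^2,\qquad|m_\theta|\lesssim1 .$$

The point $\theta_n=(\beta_0,g_n)$ lies in $\Theta_n$, and $\|h_{\theta_n}\|\le L\delta_n$ by (S3). So $|P_nm_{\theta_n}|\lesssim\delta_n^2$ by Lemma 1. Using $P_nm_{\hat\theta_n}\ge P_nm_{\theta_n}$ and Lemma 1 again,

$$\|h_{\hat\theta_n}\|^2\lesssim-Pm_{\hat\theta_n}\le(P_n-P)m_{\hat\theta_n}-P_nm_{\theta_n}\lesssim\delta_n\|h_{\hat\theta_n}\|+\delta_n^2 .$$

Hence $\|h_{\hat\theta_n}\|\lesssim\delta_n$, and Lemma 2 gives $|\hat\beta_n-\beta_0|\lesssim\delta_n$. If consistency is assumed in place of (C.6), the local form of Lemma 2 gives the same bound. ∎

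### Proof of Theorem 2

Define the score in the direction $w$ by

$$S_\theta(w)=\int w\,(dN-e^{h_\theta}dA).$$

By (4) and (5), $|PS_\theta(w)|\lesssim\|w\|\,\|h_\theta\|$ and $P|S_\theta(w)|^2\lesssim\|w\|^2$. Let $w_\theta$ be any of the three families

$$X\dot h_\theta,\qquad \phi^u-\mu\dot g_0,\qquad (g-g_n)^u. \tag{7}$$

Each satisfies $|w_\theta|\lesssim K$ by (S2). Lemma 1 therefore gives, for all $\theta\in\Theta_n$,

$$|P_nS_\theta(w_\theta)|\lesssim(\|h_\theta\|+\delta_n)\|w_\theta\|+K\delta_n^2 .$$

From now on, $\theta=(\beta,g)$ stands for $\hat\theta_n$. By Theorem 1, Lemmas 3 and 4, (S2) and (S3),

$$\begin{aligned}
\|\dot h_\theta\|&\lesssim K^2\delta_n+K^{-1},\\
\|\phi^u-\mu\dot g_0\|&\le LK|u|+\|\phi-\mu\dot g_0\|\lesssim K\delta_n+K^{-1},\\
\|(g-g_n)^u\|&\le\|h_\theta\|+\|g_0-g_n\|+LK|u|\lesssim K\delta_n .
\end{aligned}$$

So each direction in (7) satisfies

$$|P_nS_\theta(w_\theta)|\lesssim\rho_n,\qquad\text{where }\rho_n=K^2\delta_n^2+\delta_n/K. \tag{8}$$

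*Step 1: the score in the direction $w^*$ is negligible.* By Theorem 1, $\beta$ is interior to $\mathcal B$. Differentiating (3) in $\beta$ gives

$$P_nS_\theta(X\dot g^u)=0 .$$

The bound on the spline coefficients may be active, so for $g$ we use a one-sided condition. For each coordinate $\phi_i$ of $\phi$, both $g_n+\phi_i$ and $g_n-\phi_i$ lie in the convex set $\mathcal G_n$. The derivative of (3) along the segment from $g$ toward either of them is nonpositive, that is, $P_nS_\theta\{(g_n\pm\phi_i-g)^u\}\le0$. By (8),

$$|P_nS_\theta(\phi_i^u)|\le P_nS_\theta\{(g-g_n)^u\}\lesssim\rho_n .$$

Now write

$$w^*=X\dot g^u-\phi^u-X\dot h_\theta+(\phi^u-\mu\dot g_0).$$

The first two terms have just been treated, and (8) covers the last two. Hence

$$|P_nS_\theta(w^*)|\lesssim\rho_n. \tag{9}$$

*Step 2: expansion of this score.* By definition, $S_\theta(w^*)=-l^*-\int w^*(e^{h_\theta}-1)\,dA$. Lemma 1, (5) and the bound $|e^{h_\theta}-1-h_\theta|\lesssim h_\theta^2$ give

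$$\Big|P_nS_\theta(w^*)+P_nl^*+P\int w^*h_\theta\,dA\Big|\lesssim\delta_n^2. \tag{10}$$

Expanding $g(s)$ about $s-X^\top u$ and using (S2), we get

$$h_\theta(s,X)=(g-g_0)(s)-\{\dot g_0(s)+\dot h_\theta(s,X)\}X^\top u+O(c_nK^2|u|^2).$$

By the definition of $\mu$, we have $P\{R(s)w^*(s,X)\}=0$ for every $s$. So the term $(g-g_0)(s)$ contributes nothing to $P\int w^*h_\theta\,dA$. For the same reason, and by (4),

$$P\int w^*\dot g_0X^\top dA=P\int w^{*\otimes2}dA=I(\beta_0).$$

Therefore

$$\Big|P\int w^*h_\theta\,dA+I(\beta_0)u\Big|\le L|u|\,\|\dot h_\theta\|+Lc_nK^2|u|^2\lesssim\rho_n. \tag{11}$$

Combining (9), (10) and (11) gives

$$|I(\beta_0)(\hat\beta_n-\beta_0)-P_nl^*|\lesssim\rho_n .$$

Finally, $2p-2\ge p+1$ because $p\ge3$, so

$$n^{1/2}\rho_n\le L\big\{n^{1/2}K^{-(p+1)}+n^{-1/2}K^3+K^{-1/2}\big\}.$$

For $1/\{2(1+p)\}<\nu<1/6$, each term on the right is of the order of a negative power of $n$, which absorbs the factor $n^{o(1)}$. This proves the expansion. Since $l^*$ has mean zero and variance $I(\beta_0)$, the central limit theorem completes the proof. ∎
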